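# A Short Convergence Proof for the Distributed Actor-Critic Algorithm

Claude

*Autonomous unpublished manuscript*

***Abstract*—We give a short, self-contained proof of the convergence theorem of Pennesi and Paschalidis for their distributed actor-critic method. It covers both critics, bounded delays, and agent-dependent stepsizes, for a deterministic communication schedule and under the usual Konda–Tsitsiklis conditions on the features. The critic is never shown to converge or to stay bounded: one inequality for the logarithm of its error suffices. For time-varying networks we exclude sample paths on which the controlled chain becomes periodic in the limit. An example shows that the theorem is false without this proviso.**

***Index Terms*—Actor-critic methods, consensus, stochastic approximation, Markov decision processes.**

## I. Introduction

In the *Distributed Actor-Critic (D-AC)* algorithm of Pennesi and Paschalidis [1], several agents explore the same Markov decision process. Each trains its own critic and averages its policy parameter with those of its neighbors. The main result, [1, Thm. III.1], concerns the norm of the performance gradient at each agent. Its limit inferior is zero with a TD(1) critic, and is arbitrarily small with a suitable TD($\lambda$) critic.

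The argument in [1] rests on the two-time-scale analysis of Konda and Tsitsiklis [2] and on the distributed gradient analysis of [3]. Much of the work is in [2], where the critic is shown to be bounded and to track a moving target. The later analyses that we know address other settings. Wu et al. [4] treat one agent with a projected TD(0) critic. Mahadevan et al. [5] avoid projection, but require a globally stable equilibrium of the slow dynamics.

Our simplification is to dispense with tracking. A statement about a limit inferior needs only a critic that is accurate on average, and we obtain this by summing the increments of $\ln(1+\|\text{error}\|^2)$. The two critics are handled together. The only probabilistic limit theorem in the proof is the convergence of $L^2$-bounded martingales.

Several ingredients are borrowed. The consensus vector comes from [3], and the use of a Poisson equation to average Markov noise is classical [6]. The critic's target, its $O(1-\lambda)$ bias, and the rescaling of the average reward estimate follow [2]. Averaged critic errors are used in [4]. Following the logarithm of a norm together with a unit vector is a standard device in stochastic stability [7].

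Our statement differs from the printed one in two respects. First, we make the setting explicit: the schedule is deterministic, and the features satisfy the conditions of [2], on whose theorem the proof in [1] relies. Second, a correction is needed. That proof discards the consensus term because it tends to zero, although it need not be small relative to the stepsize. In fact, periodic weights can resonate with a nearly periodic chain and keep the gradient away from zero. We therefore exclude periodic limits when the network varies in time.

Sec. II sets up the model. Sec. III recalls the algorithm and proves the theorem. Sec. IV, which the proof does not use, shows that the restrictions on periodicity and on the schedule cannot be dropped. Sec. V concludes.

**Notational Conventions:** A prime denotes transpose, $\|\cdot\|$ is the Euclidean norm, and $\|\cdot\|_\infty$ is the maximum absolute row sum. Functions on a finite set are columns and distributions are rows, so $\eta f$ is the mean of $f$ under $\eta$. Operators act on vector-valued functions componentwise. The constant $C$ may change from line to line. Asymptotic bounds in the time index may depend on the sample path.

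## II. Preliminaries

The state space $\mathscr X$ and the action space $\mathscr U$ are finite. The reward is $c(x,u)$ and the transition law is $p(\cdot|x,u)$. A policy $\mu_\theta(u|x)$, $\theta\in\mathbb R^n$, induces a transition matrix $P[\theta]$ on $\mathscr X$, and a transition matrix
$$P_\theta\big((x,u),(\tilde x,\tilde u)\big)=p(\tilde x|x,u)\,\mu_\theta(\tilde u|\tilde x)$$
on $\mathscr S=\mathscr X\times\mathscr U$. The first assumption is that of [1].

**Assumption A**

(a) *All probabilities $\mu_\theta(u|x)$ are positive.*

(b) *They are twice differentiable in $\theta$, and $\psi_\theta=\nabla_\theta\ln\mu_\theta$ and its derivative are bounded.*

(c) *Each $P[\theta]$ and $P_\theta$ is irreducible and aperiodic. Their stationary laws are $\pi_\theta$ and $\eta_\theta$.*

(d) *For some state $x^*$, integer $J$, and $\epsilon_0>0$, we have $\sum_{k=1}^J(P[\theta_1]\cdots P[\theta_k])_{xx^*}\ge\epsilon_0$ for all $x,\theta_1,\dots,\theta_J$.*

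The objective is $\bar\alpha(\theta)=\eta_\theta c$. We often omit $\theta$. Call a function of $\theta$ *regular* if it is bounded and Lipschitz. Both $P$ and $\psi$ are regular, and regularity is preserved by sums, products, and uniformly bounded inverses.

Let $\Lambda_*$ be multiplication by $1\{x\ne x^*\}$. By A(d), from any starting point the chain $P_\theta$ visits $x^*$ during the next $J+1$ steps with probability at least $\epsilon_0/J$. Hence $\|(P\Lambda_*)^{J+1}\|_\infty\le1-\epsilon_0/J$, and $R_*=(I-P\Lambda_*)^{-1}$ is regular. Put
$$Q=R_*(c-\bar\alpha),\qquad f^*=\sum_u\mu_\theta(u|x^*)f(x^*,u).$$
The following facts are standard. The gradient formula is that of [8].

**Theorem II.1 (Poisson Equation and Gradient)** *Let Assumption A hold.*

(a) *If $f^*=0$, then $R_*(I-P)f=f$. If $\eta f=0$, then $(R_*f)^*=0$ and $(I-P)R_*f=f$.*

(b) *We have $\nabla\bar\alpha=\eta(\psi Q)$, and $\eta$, $Q$, and $\nabla\bar\alpha$ are regular.*

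*Proof:* For every $g$,
$$(I-P\Lambda_*)g=(I-P)g+g^*\,p(x^*|\cdot).$$
This gives the first claim. For the second, take $g=R_*f$ and apply $\eta$ to get $g^*\pi(x^*)=0$.

In particular, $Q^*=0$ and $(I-P)Q=c-\bar\alpha$. Applying $\eta_{\tilde\theta}$ to the last identity gives
$$\bar\alpha(\tilde\theta)-\bar\alpha(\theta)=\eta_{\tilde\theta}(P_{\tilde\theta}-P_\theta)Q_\theta .$$
Since $Q$ is bounded and $c$ is arbitrary, $\eta$ is regular, and then so is $Q$. Letting $\tilde\theta\to\theta$ gives $\nabla\bar\alpha=\eta P(\psi Q)=\eta(\psi Q)$. ■

## III. The Distributed Actor-Critic (D-AC) Method

There are $N$ agents with arbitrary fixed initial values. Agent $i$ observes $S^i_k=(X^i_k,U^i_k)$. Given the history $\mathscr F_k$ of all agents, $S^i_{k+1}$ has law $P_{\theta^i_k}(S^i_k,\cdot)$.

### A. Critic update

The critic uses features $\phi_\theta:\mathscr S\to\mathbb R^m$. With the agent's index omitted, it computes
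$$\begin{aligned}
\alpha_{k+1}&=\alpha_k+\gamma_k\big(c(S_{k+1})-\alpha_k\big),\\
r_{k+1}&=r_k+\gamma_kd_kZ_k,\\
d_k&=c(S_k)-\alpha_k+r_k'\big(\phi_{\theta_k}(S_{k+1})-\phi_{\theta_k}(S_k)\big),\\
Z_{k+1}&=\Lambda(X_{k+1})Z_k+\phi_{\theta_k}(S_{k+1}).
\end{aligned}$$
For TD($\lambda$) with $0<\lambda<1$, we set $\Lambda\equiv\lambda$. For TD(1), which we label $\lambda=1$, we set $\Lambda(x)=1\{x\neq x^*\}$. We also write $\Lambda$ for multiplication by this function. For each fixed $\lambda$, the matrix $R=(I-P\Lambda)^{-1}$ is regular.

### B. Actor update

At each time $k\in T^{ij}$, agent $i$ receives the parameter that agent $j$ held at time $t^{ij}(k)$. Its update is
$$\theta^i_{k+1}=A^{ii}_k\theta^i_k+\sum_{j\ne i}A^{ij}_k\theta^j_{t^{ij}(k)}+\beta^i_kv^i_k,\qquad
v^i_k=(\psi\phi')_{\theta^i_k}(S^i_{k+1})\,r^i_k\,\Gamma(r^i_k).\tag{1}$$
The matrices $A^{ij}_k$ are diagonal and nonnegative, with $\sum_jA^{ij}_k=I$. For $j\ne i$ they vanish unless $k\in T^{ij}$. The *schedule*, meaning these weights and the message times, is deterministic.

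### C. Convergence

**Assumption B**

(a) *Each $T^{ij}$ is empty or infinite, and the arcs $(j,i)$ with $T^{ij}$ infinite form a strongly connected graph.*

(b) *For some $\epsilon_1>0$, $A^{ii}_k\ge\epsilon_1I$ always, and $A^{ij}_k\ge\epsilon_1I$ for $k\in T^{ij}$.*

(c) *For some integer $B\ge1$, each nonempty $T^{ij}$ meets every interval of $B$ consecutive times, and $0\le k-t^{ij}(k)\le B$.*

**Assumption C**

(a) *The stepsizes $\beta^i_k,\gamma^i_k$ are deterministic, nonincreasing, and square summable, and have infinite sums. Also, $\beta^i_k/\gamma^i_k\to0$ for each $i$.*

(b) *The function $\Gamma$ is positive, $\|r\|\Gamma(r)\le C$, and $|\Gamma(r)-\Gamma(s)|\le C\|r-s\|/(1+\|r\|+\|s\|)$.*

Assumption B is that of [1], and Assumption C is weaker than its counterpart there. We do not need $\sum_k(\beta^i_k/\gamma^i_k)^d<\infty$. Nor do we need a positive lower bound on $\|r\|\Gamma(r)$, which cannot hold at $r=0$. By C(b), the map $r\mapsto r\Gamma(r)$ is bounded and Lipschitz.

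**Assumption D**

(a) *The features are regular, their first $n$ components are $\psi$, and $\phi^*=0$.*

(b) *For some $\epsilon_2>0$ and all $\theta$, the covariance matrix of $\phi_\theta$ under $\eta_\theta$ is at least $\epsilon_2I$.*

Part (a) is automatic for the choice $\phi=(\psi,1\{x\ne x^*\})$ made in [1]. Part (b) is the uniform linear independence hypothesis of [2]. It is not repeated in [1], but enters there through the appeal to [2, Thm. 6.3].

Call a stochastic matrix *aperiodic* if its powers converge. Call a sample path *aperiodic* if all limit points of the sequences $\{P_{\theta^i_k}\}$ are aperiodic. By A(c), this includes every path with bounded parameters. It includes all paths if the chains $P_\theta$ mix uniformly in $\theta$, as assumed in [4].

**Theorem III.1 (Distributed Actor-Critic)** *Let Assumptions A–D hold, with a deterministic schedule. There are constants $\lambda_0<1$ and $C_0$ such that, for each $\lambda\in[\lambda_0,1]$,*
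$$\liminf_{k\to\infty}\|\nabla\bar\alpha(\theta^i_k)\|\le C_0(1-\lambda)\qquad\text{for all }i$$
*on almost every aperiodic path. If the weights and delays do not depend on time, this holds on almost every path. On these paths, therefore:*

(a) *with TD(1), the limit inferior is zero;*

(b) *with TD($\lambda$), it is less than any given $\epsilon>0$ once $\lambda$ is close enough to $1$.*

*Proof:* Put $\beta_k=\sum_i\beta^i_k$ and $\Sigma_K=\sum_{k\le K}\beta_k$, so that $\Sigma_K\to\infty$.

**Step 1: Consensus.** Fix a coordinate of $\theta$. Stack its values at all agents and at times $k,\dots,k-B$ into a vector $\Theta_k$, using the initial values for negative times. The $v^i_k$ are bounded, so (1) reads $\Theta_{k+1}=A_k\Theta_k+V_k$, with $A_k$ stochastic and $\|V_k\|\le C\beta_k$.

By Assumption B, an agent's current value can cross any outgoing arc within $2B$ steps, and can wait at any agent, with weight at least $\epsilon_1$ per step. So in any product of $2BN$ consecutive $A_k$, the columns of the current values have all entries at least $\kappa=\epsilon_1^{2BN}$. Such a product shrinks the range of a vector's entries by a factor $1-\kappa$. Hence, for some $\rho\in(0,1)$,
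$$\|A_{t-1}\cdots A_k-\mathbf 1p_k\|_\infty\le C\rho^{t-k}.$$
Here the $p_k$ are deterministic probability vectors with $p_k=p_{k+1}A_k$, and they give each current value weight at least $\kappa$.

Define $y_k\in\mathbb R^n$ coordinatewise as $p_k\Theta_k$. Then
$$y_{k+1}=y_k+\sum_i\beta^i_kD^i_kv^i_k,\qquad \kappa I\le D^i_k\le I,\tag{2}$$
with $D^i_k$ deterministic and diagonal. Unrolling the recursion for $\Theta_k$ gives
$$\|\theta^i_k-y_k\|+\|\theta^i_{k+1}-\theta^i_k\|\le C\delta_k,\qquad\delta_k=\sum_{t\le k}\rho^{k-t}\beta_t.\tag{3}$$
Note that $\sum_k\delta_k^2<\infty$ and $\sum_{k\le K}\delta_k\le C\Sigma_K$.

**Step 2: Averaging.** In Steps 2–4 we fix an agent and omit its index, except on $\beta_k^i$. A subscript $k$ on an operator or on $\eta$ means evaluation at $\theta_k$.

First, $\sup_k\mathbf E\|Z_k\|^2<\infty$. For $\lambda<1$ the trace is bounded. For TD(1), the increments of $\theta_k$ are bounded and $\ln\mu_\theta$ is Lipschitz, so $P_{k+j}\ge e^{-Cj}P_k$ entrywise. Given $\mathscr F_k$, the probability of visiting $x^*$ within $J+1$ steps is therefore bounded away from zero. The time since the last reset thus has a uniformly geometric tail, which gives the claim.

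Let $W_k=(S_k,Z_k)$, and consider the finite-dimensional space of functions $f(s,z)=a(s)+z'b(s)$. On it, define the regular operators
$$\mathcal Tf=P(a+\phi'b)+z'P\Lambda b,\qquad \Pi f=\eta(a+\phi'Rb).$$
Then $\mathbf E[f(W_{k+1})|\mathscr F_k]=(\mathcal T_kf)(W_k)$. By Theorem II.1(a), the equation $g-\mathcal Tg=f-\Pi f$ has the solution
$$g=R_*\big(a+P(\phi'Rb)-\Pi f\big)+z'Rb.\tag{4}$$

Call a sequence *slow* if it is adapted, is bounded by a constant, and has square summable increments w.p.1. Regular functions of $\theta_k$ or $y_k$ are slow, as are sums and products of slow sequences. Write $a_k\simeq b_k$ if $\sum_k(a_k-b_k)$ converges w.p.1.

For slow $f_k$ in our space, and deterministic square summable $w_k\ge0$,
$$w_kf_k(W_k)\simeq w_{k+1}f_{k+1}(W_{k+1})\simeq w_{k+1}f_k(W_{k+1})\simeq w_{k+1}(\mathcal T_kf_k)(W_k).\tag{5}$$
Indeed, $\sum_kw_k^2(1+\|Z_k\|)^2<\infty$ w.p.1. The first relation thus follows by telescoping, and the second by Cauchy–Schwarz. The third is the convergence of an $L^2$-bounded martingale.

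If $w_k$ is nonincreasing, then $\sum_k(w_k-w_{k+1})(1+\|Z_k\|)<\infty$ w.p.1, so the last $w_{k+1}$ in (5) can be replaced by $w_k$. Applying this to the slow sequence $g_k$ given by (4), we get
$$w_kf_k(W_k)\simeq w_k\Pi_kf_k\qquad(w_k\text{ nonincreasing}).\tag{6}$$

Now suppose that $f_k$ does not depend on $z$, and that $w_k\le\beta_k$. We claim that
$$\sum_{k\le K}w_k\big(f_k(S_{k+1})-\eta_kf_k\big)=o(\Sigma_K)\tag{7}$$
on almost every aperiodic path, and w.p.1 if $w_k$ is nonincreasing. We may assume $\eta_kf_k=0$. Martingale convergence and repeated use of (5) give, for each fixed $t\ge1$,
$$w_kf_k(S_{k+1})\simeq w_k(P_kf_k)(S_k)\simeq w_{k+t-1}(P_k^tf_k)(S_k).$$
If $w_k$ is nonincreasing, apply (6) to the middle term. In general, the last term has absolute value at most $C\beta_k\|P_k^t-\mathbf 1\eta_k\|_\infty$, with $C$ independent of $t$.

Every limit point $(P,\eta,R_*)$ satisfies $(I-P)R_*(I-\mathbf 1\eta)=I-\mathbf 1\eta$. So if $P^t$ converges, its limit is $\mathbf 1\eta$, and $\|P^t-\mathbf 1\eta\|_\infty$ decreases to zero. On an aperiodic path, Dini's theorem makes this convergence uniform over the compact set of limit points. Letting $K\to\infty$ and then $t\to\infty$ proves (7).

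**Step 3: The critic's target.** Set
$$M=R(I-P),\qquad G=\eta(\phi\,M\phi'),\qquad h=\eta(\phi\,MQ).$$
For TD(1), Theorem II.1(a) gives $M\phi=\phi$ and $MQ=Q$. For $\lambda<1$ we have $M=I-(1-\lambda)PR$, so $\|M\|_\infty\le2$. In this case, with $\hat f=f-\eta f=(I-P)R_*\hat f$,
$$Mf=M\hat f=\hat f-(1-\lambda)PMR_*\hat f=\hat f+O\big((1-\lambda)\|f\|\big),$$
uniformly in $\theta$ and $\lambda$.

By D(b), there is therefore $\lambda_0<1$ such that $r'Gr\ge\epsilon_2\|r\|^2/2$ for all $\lambda\in[\lambda_0,1]$. Thus $\bar r=G^{-1}h$ is regular, and its norm is bounded independently of $\lambda$. Since $\eta\psi=0$, the first $n$ rows of $G\bar r=h$ give
$$\|\eta(\psi\phi')\bar r-\nabla\bar\alpha\|\le C_1(1-\lambda),\tag{8}$$
with $C_1$ independent of $\theta$ and $\lambda$. Fix $\lambda\in[\lambda_0,1]$ from now on.

**Step 4: The critic's error.** Let $\tilde\alpha_k=\alpha_k-\bar\alpha(\theta_k)$ and $\tilde r_k=r_k-\bar r(\theta_k)$. For a constant $L$ chosen below, put
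$$e_k=(L\tilde\alpha_k,\tilde r_k),\qquad \ell_k=\sqrt{1+\|e_k\|^2},\qquad q_k=\|e_k\|/\ell_k\le1.$$
Let $\Delta_k=e_{k+1}-e_k$ and $\xi_k=\big(L(c(S_{k+1})-\alpha_k),\,d_kZ_k\big)$. By (3),
$$\|\Delta_k-\gamma_k\xi_k\|\le C\delta_k,\qquad\|\xi_k\|\le C(1+\|Z_k\|)\ell_k.$$
Consequently $\sum_k\|\Delta_k\|^2/\ell_k^2<\infty$ w.p.1. The unit vector $(1,e_k)/\ell_k$ moves by at most $2\|\Delta_k\|/\ell_k$ in one step. *It is therefore slow, however large the error becomes.*

The mean $\mathbf E[\xi_k|\mathscr F_k]$ is affine in $e_k$ and affine in $Z_k$. Hence
$$\mathbf E[e_k'\xi_k/\ell_k^2\,|\,\mathscr F_k]=f_k(W_k),$$
where the coefficients of $f_k$ are quadratic forms in that unit vector, with entries regular in $\theta_k$. So $f_k$ is slow. Martingale convergence and (6) give $\gamma_ke_k'\xi_k/\ell_k^2\simeq\gamma_k\Pi_kf_k$.

To compute $\Pi_kf_k$, note that $\mathbf E[d_k|\mathscr F_k]$ is the value at $S_k$ of $(I-P)(Q-\phi'r_k)-\tilde\alpha_k$. With all quantities evaluated at $\theta_k$,
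$$\ell_k^2\,\Pi_kf_k=-L^2\tilde\alpha_k^2-\tilde r_k'G\tilde r_k-\tilde\alpha_k\,\tilde r_k'\,\eta(\phi R\mathbf 1).$$
For $L$ large, the first two terms absorb the third, and $\Pi_kf_k\le-\epsilon_3q_k^2$ with $\epsilon_3>0$.

Next, $\ln(1+x)\le x$ gives
$$\ln\ell_{k+1}-\ln\ell_k\le\gamma_k\frac{e_k'\xi_k}{\ell_k^2}+C\delta_kq_k+\frac{\|\Delta_k\|^2}{2\ell_k^2}.$$
Summing, and using $\ln\ell_{K+1}\ge0$, we obtain w.p.1
$$\sum_{k\le K}\gamma_kq_k^2\le C\sum_{k\le K}\delta_kq_k+O(1).\tag{9}$$
The right side is $O(\Sigma_K)$. Since $\beta^i_k/\gamma_k\to0$, it follows that $\sum_{k\le K}\beta^i_kq_k^2=o(\Sigma_K)$. By Cauchy–Schwarz,
$$\sum_{k\le K}\beta^i_kq_k=o(\Sigma_K).\tag{10}$$

**Step 5: Ascent.** The function $\bar v=\psi\phi'\bar r\,\Gamma(\bar r)$ is regular. Since $r\Gamma(r)$ is bounded and Lipschitz,
$$\|v^i_k-\bar v_{\theta^i_k}(S^i_{k+1})\|\le C\min(1,\|e^i_k\|)\le Cq^i_k.\tag{11}$$
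Let $g_k=\nabla\bar\alpha(y_k)$, a slow sequence. As $\bar\alpha$ is bounded and has a Lipschitz gradient, (2) implies
$$\sum_{k\le K}\sum_i\beta^i_k\,g_k'D^i_kv^i_k=\bar\alpha(y_{K+1})-\bar\alpha(y_0)+O\Big(\sum_k\beta_k^2\Big)=O(1).$$
Replace $v^i_k$ by $\bar v_{\theta^i_k}(S^i_{k+1})$, using (10) and (11). Then apply (7) to each agent $i$ and coordinate $l$, with $w_k=\beta^i_k(D^i_k)_{ll}$. For a time-invariant network, $D^i_k$ is constant, so these weights are nonincreasing. In both cases of the theorem we get
$$\sum_{k\le K}\sum_i\beta^i_k\,g_k'D^i_k(\eta\bar v)_{\theta^i_k}=o(\Sigma_K).\tag{12}$$

On the other hand, (3) and (8) give
$$g_k'D^i_k(\eta\bar v)_{\theta^i_k}\ge\Gamma(\bar r(\theta^i_k))\,\|g_k\|\,\big(\kappa\|g_k\|-C_1(1-\lambda)-C\delta_k\big).$$
The factor $\Gamma(\bar r)$ is bounded away from zero, because $\Gamma$ is positive and continuous and $\bar r$ is bounded. If $\liminf_k\|g_k\|>C_1(1-\lambda)/\kappa$, the right side eventually exceeds a positive constant for every $i$. This contradicts (12). Since $\theta^i_k-y_k\to0$, the theorem follows with $C_0=C_1/\kappa$. ■

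## IV. A Two-Agent Counterexample

We construct a TD(1) instance that satisfies Assumptions A–D, with a deterministic schedule and the features of [1], in which $\liminf_k\|\nabla\bar\alpha(\theta^i_k)\|>0$ w.p.1.

### A. A parametric class of policies

For $z\in\mathbb R$, let $\nu_z$ be the joint law of three independent variables:

- a *reward coin* with success probability $f(z)=\frac12+\frac1{10}\arctan z$, whose derivative we write $\dot f$;
- a *pause coin* with success probability $1/(2+e^z)$;
- a die with probabilities $\big(2+\cos(\vartheta(z)+2\pi j/3)\big)/6$, $j=0,1,2$.

The two coins have total Fisher information $\iota_1(z)<1/2$. The die's information $\iota_2(\vartheta)$ about $\vartheta$ is smooth, positive, and periodic. Let $\vartheta$ solve $d\vartheta/dz=\sqrt{(1-\iota_1(z))/\iota_2(\vartheta)}$. Then $\nu_z$ has Fisher information exactly $1$, and its score is bounded with bounded derivative.

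Take $\mathscr X=\{-1,1\}$, $x^*=1$, $\theta=(a,b)$, and $H=36$. An action in state $x$ consists of independent draws from
$$\nu_a,\qquad\nu_b,\qquad\nu_{H(a-b)+x\sin b}.$$
The reward is the number of successful reward coins in the first two draws. The state changes sign unless the pause coin of the first draw succeeds. Assumption A holds with $J=2$ and $\epsilon_0=1/2$. The law $\pi_\theta$ is uniform, and $\bar\alpha=f(a)+f(b)$.

Given $x$, the vector $\psi$ has mean zero and covariance $F_x=I+\zeta_x\zeta_x'$, where $\zeta_x=(H,\,-H+x\cos b)$. The features thus have covariance $\operatorname{diag}(\bar F,1/4)$ with $\bar F=(F_1+F_{-1})/2$, so Assumption D holds.

By (8), $(\bar r_1,\bar r_2)=\bar F^{-1}\nabla\bar\alpha$. Put $\tau=1+\cos^2b$. Solving this $2\times2$ system shows that the second component of $\bar v$ has conditional mean, given $x$, equal to
$$\Gamma(\bar r)\big(\dot f(b)-x\chi\cos b\big),\tag{13}$$
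where
$$\chi=H(2\bar r_2-\bar r_1)=H\,\frac{(H^2-\tau)\dot f(a)+(H^2+2)\dot f(b)}{\tau+(1+\tau)H^2}\ge12\dot f(b).$$

Two agents $i=1,2$ sample independently and communicate at every step without delay. With $w_k=(k+1)^{-0.9}$, set
$$\beta^i_k=i\,w_k,\quad\gamma^i_k=(k+1)^{-0.6},\quad\Gamma(r)=\frac1{1+\|r\|},\quad A^{ij}_k=\operatorname{diag}\Big(\frac12,\ \frac12+\frac{(-1)^{k+j}}4\Big).$$
Assumptions B and C hold. Here $y_k=\sum_jA^{1j}_k\theta^j_k$ and $D^i_k=A^{1i}_{k+1}$. Write $y_k=(a_k,b_k)$ and $\Gamma_k=\Gamma(\bar r(y_k))$.

### B. Failure of convergence

Inequality (9) did not use aperiodicity of the path. Since $\sum_k\delta_k^2/\gamma^i_k<\infty$, it yields, by Cauchy–Schwarz, first $\sum_k\gamma^i_k(q^i_k)^2<\infty$ and then $\sum_kw_kq^i_k<\infty$. By (11), replacing $v^i_k$ with $\bar v_{\theta_k^i}(S^i_{k+1})$ in (2) now costs a summable error.

The first coordinate has constant consensus weights, so (6), (8), and (3) give
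$$a_{k+1}-a_k\simeq\tfrac32w_k\Gamma_k\dot f(a_k).$$
The partial sums $s_k$ of the right side increase and differ from $a_k$ by a bounded amount. Hence the increments of $s_k+s_k^3/3$ are at least a positive, path-dependent multiple of $w_k$. So $a_k$ grows at least like a multiple of $k^{1/30}$, and the pause probabilities are summable. By the conditional Borel–Cantelli lemma, eventually $X^i_k=\sigma_i(-1)^k$ for random signs $\sigma_1,\sigma_2$.

Insert (13) in the second coordinate of (2). The martingale errors form a convergent series, as do the errors from replacing $\theta^i_k$ by $y_k$. So do all terms of the form $(-1)^kw_k\Phi(y_k)$ with $\Phi$ regular, because $w_k\Phi(y_k)$ has bounded variation and tends to zero. What remains is
$$b_{k+1}-b_k\simeq w_k\Gamma_k\Big(\tfrac32\dot f(b_k)-\omega\,\chi(y_k)\cos b_k\Big),\qquad\omega=\frac{2\sigma_2-\sigma_1}4.\tag{14}$$

We have $|\omega|\ge1/4$ and $\chi\ge12\dot f(b)$. The right side of (14) is therefore nonpositive where $\operatorname{sign}(\omega)\cos b_k\ge1/2$, and nonnegative where $\operatorname{sign}(\omega)\cos b_k\le0$. Intervals of both kinds recur with period $2\pi$. The steps tend to zero and the error series is Cauchy. After some time, then, $b_k$ cannot cross an interval of the first kind upward or one of the second kind downward.

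Thus $b_k$ is bounded w.p.1. Since $\partial\bar\alpha/\partial b=\dot f(b)>0$, the gradient stays away from zero at both agents.

### C. State-dependent schedules

A small change shows that the schedule cannot in general depend on the agents' states. Let each next state be an independent fair sign, so that every path is aperiodic. Replace $(-1)^k$ in the weights by $X^1_k$.

We still have $\theta^i_{k+1}=y_k+\beta^i_kv^i_k$. Hence (2) holds with random $D^i_k$, and (3), (9), and (11) are unchanged. Taking conditional means in (2) gives (14) with $\omega=-1/4$, and the gradient again stays away from zero.

## V. Conclusions

Convergence of D-AC follows from the averaged critic estimate (9) and the boundedness of the average reward. No stability or tracking theorem for the critic is needed, and the stepsizes of different agents need not be comparable. The result assumes uniformly independent features and a deterministic schedule, and for time-varying networks it excludes periodic limits. The examples show that neither of the last two restrictions can simply be removed.
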